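# Almost-Sure Universal Prediction with Limited Training Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Ziv asked how well the next letter of an unknown source can be predicted from a training sequence of a given length. Cover asked for forecasts that converge almost surely as the training sequence is extended into the past. The classical answers to Cover's question consume enormous amounts of data, while the predictors with optimal finite-length guarantees are only known to converge in the mean.

We show that the two goals are compatible. An explicit algorithm converts any sequence of predictors into one with the following property. For every stationary source and every $N$, the expected **largest** divergence from the true conditional law, over all training lengths beyond $N$, is at most twice the risk of the original predictor at a single length of order $N$, plus $O(1/N)$. The factor 2 is optimal for conversions that preserve the risk. In particular, a polynomial-time predictor converges almost surely for every stationary source and attains the minimax rate for Markov sources.

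We also determine how closely Ziv's longest-suffix bound can be approached without mixing assumptions. For binary sources, with the suffix sought among the last $N^\gamma$ letters, the minimax excess tends to $\gamma$ bits.

## 1 Introduction

Let $\dots,X_{-1},X_0,X_1,\dots$ be a stationary source over $\mathbf A=\{1,\dots,A\}$, $A\ge2$. Neither ergodicity nor mixing is assumed. Logarithms are to base 2. Put

$$p(a)=P(X_1=a\mid X_{-\infty}^0),\qquad h=H(X_1\mid X_{-\infty}^0),\qquad H_K=H(X_1\mid X_{-K+1}^0).$$

A *predictor* with training length $n$ is a map $g_n$ from $\mathbf A^n$ to the positive probability vectors on $\mathbf A$. We also write $g_n$ for its value at $X_{-n+1}^0$. Its *risk* is the expected Kullback–Leibler divergence

$$r_n=E\,D(p\|g_n)=E[-\log g_n(X_1)]-h. \tag{1}$$

Positivity is harmless: mixing in the uniform law with weight $1/(2n)$ adds at most $1/n$ to the risk.

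Ziv [1] argued that a universal predictor should be judged at the training length actually available, since asymptotic optimality says nothing about that length. His yardstick is the true conditional law of $X_1$ given $W_m$, the longest suffix of $X_{-m+1}^0$ that also occurs earlier in $X_{-m+1}^0$. Under logarithmic loss this gives the bound

$$B_m=H(X_1\mid W_m). \tag{2}$$

Later non-asymptotic results include those of Ziv and Merhav [2] for context trees, and the minimax rates of Han, Jana and Wu [3] for Markov sources with no mixing assumption. All of them control an average.

Cover [4] asked whether there are predictors with $g_n\to p$ almost surely for every stationary ergodic source. Ornstein [5] constructed them, and other constructions followed [6], [7]. Morvai, Yakowitz and Algoet [8] pointed out how costly these schemes are. At positive entropy, the scheme of [7] needs a tower of exponentials of height about $k$ to collect $k$ samples. They proposed economical estimates that converge in the mean, and left their almost-sure convergence open. Other economical estimates converge almost surely under a continuity condition on $p$ [9]. We know of no earlier predictor that is shown both to converge almost surely for all stationary sources and to have a finite-length guarantee of optimal order.

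The obstacle is that $r_n$ can tend to zero arbitrarily slowly. No subsequence of training lengths makes the risks summable for all sources, so a union bound is of no use.

We replace the union bound by a maximal inequality. Predictors of increasing training length are coupled so that the upper envelope of all their forecasts is itself a good predictor, and likewise the lower envelope. Every forecast is then trapped between two good ones.

## 2 Main Results

For $N\ge2$, let $n$ denote the power of two with $N/4<n\le N/2$. All proofs are collected in the Appendix.

**Theorem 1** *Let $g_1,g_2,g_4,\dots$ be arbitrary predictors, with risks $r_1,r_2,r_4,\dots$. The algorithm of Section 3 produces predictors $Q_N$, $N\ge2$, not depending on the source, such that the following hold for every stationary source.*

1. *For every $N$,*
$$E\,D(p\|Q_N)\le r_n+\frac1n. \tag{3}$$

2. *For every $N$,*
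$$E\sup_{M\ge N}D(p\|Q_M)\le 2r_n+\frac{12}{n}. \tag{4}$$

3. *Let $\rho_N=\min\{r_{2^i}+2^{-i}:2^i\le N/2\}$. If $\rho_N\to0$, then $D(p\|Q_N)=o(\rho_N\log^2\rho_N)$ almost surely.*

4. *Let $A=2$ and $0<\epsilon\le1$. Let $F_\epsilon$ be the supremum of all $k$ for which some $N_0<\dots<N_k$ satisfy $|Q_{N_l}(1)-Q_{N_{l-1}}(1)|\ge\epsilon$ for $1\le l\le k$. Then $EF_\epsilon\le40/\epsilon^2$.*

**Corollary 1** *There are an absolute constant $c$ and predictors $Q_N$, computable with a number of arithmetic operations polynomial in $N$ and $A$, with the following property. For every stationary source, $Q_N\to p$ almost surely, and for all $N\ge2$ and $K\ge0$,*

$$E\sup_{M\ge N}D(p\|Q_M)\le2(H_K-h)+c\,\frac SN\log\Big(2+\frac NS\Big),\qquad S=(A-1)A^K. \tag{5}$$

**Discussion:**

1. For a Markov source of order $K$, the first term of (5) vanishes. By [3, Theorems 1 and 5], the minimax risk at the single length $N$ already has order $(S/N)\log(N/S)$. This holds for $K\ge2$, and for $K=1$, $A\ge3$, when $N/S$ is large, with constants depending on $K$. Thus (5) has the optimal order, although $K$ is unknown and the supremum is inside the expectation.

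2. For any class of stationary sources, one may take $g_n$ to be nearly minimax for that class. The maximal risk is then bounded by the ordinary minimax risk, up to a factor 2, a factor 4 in training length, and $O(1/N)$.

3. Inequality (4) covers any training length $M\ge N$ chosen after looking at the data.

4. Part 4 has the form of Doob's upcrossing bound for the true conditional probabilities. It is uniform over all sources, although no uniform rate of convergence exists.

The same method handles convergence in probability and the probability of error. For $A=2$, a *guessing rule* maps the training sequence to the probability $u\in[0,1]$ of guessing the letter 1. Its conditional excess error is

$$e(u)=p(1)(1-u)+p(2)u-\min\{p(1),p(2)\}.$$

**Theorem 2**

1. *For any predictors $g_n$, there are predictors $Q_N$ such that $Q_N\to p$ almost surely for every stationary source for which $g_n\to p$ in probability.*

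2. *For any binary guessing rules $g_n$, there are guessing rules $Q_N$ such that, for every stationary source and every $N\ge2$,*
$$E\sup_{M\ge N}e(Q_M)\le2E\,e(g_n)+\frac{40}{\sqrt n}.$$

Next we give a converse. Call predictors $Q_N$ *Markov-efficient* if, for every $K$,

$$\limsup_{N\to\infty}\ \sup_P\big(E[-\log Q_N(X_1)]-H_K\big)\le0,$$

where $P$ ranges over all stationary sources.

**Theorem 3** *Let $A=2$ and $c<2$. There is $\beta>0$ such that, for all Markov-efficient predictors and every $N$, some Markov source with positive transition probabilities has $1-h\ge\beta$ and*

$$E\sup_{M\ge N}D(p\|Q_M)\ge c\,(1-h).$$

The predictors $g_n$ used for Corollary 1 satisfy $r_n\le H_K-h+o(1)$ for each $K$, uniformly over sources. In particular, $r_n\le1-h+o(1)$. Any conversion of them that obeys (3) is Markov-efficient. Hence no such conversion can lower the factor 2 in (4), even if $12/n$ is replaced by another source-independent term tending to zero.

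Finally, we return to the bound (2).

**Theorem 4** *Let $A=2$.*

1. *There are predictors $Q_N$ and numbers $\delta_N=O(\log\log N/\log N)$ such that, for every stationary source and all $1\le m\le N$,*
$$\max\Big\{E\,D(p\|Q_N),\ \tfrac12E\sup_{M\ge N}D(p\|Q_M)\Big\}\le B_m-h+\frac{\log m}{\log N}+\delta_N.$$

2. *Let $m=m(N)\le N$ with $\log m/\log N\to\gamma>0$. For any predictors $Q_N$, there is for each $N$ a Markov source of order $O(\log N)$, with positive transition probabilities, such that*
$$E\,D(p\|Q_N)\ge B_m-h+\gamma-o(1).$$

**Discussion:**

In [1], the suffix is sought in a constant fraction of the training sequence, which corresponds to $\gamma=1$. Part 2 shows that the gap can then be a full bit. A bound on the Markov order and positivity of the transitions therefore do not suffice in that regime. Without further assumptions, coming within $\epsilon$ of $B_m$ takes $m^{1/\epsilon+o(1)}$ letters, for fixed $0<\epsilon<1$.

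## 3 The Prediction Algorithm

Identify a letter by asking "is it 1?", "is it 2?", and so on, until the answer is yes or $A-1$ questions have been asked. A positive probability vector $q$ corresponds one-to-one to its *coordinates*

$$u(v)=\frac{q(v)}{q(v)+\dots+q(A)}\in(0,1),\qquad 1\le v<A.$$

With $\ell(1,z)=-\log z$ and $\ell(0,z)=-\log(1-z)$, the loss $-\log q(x)$ equals

$$\Lambda(x,u)=\sum_{v=1}^{\min(x,A-1)}\ell\big(\mathbf 1\{x=v\},u(v)\big).$$

Write $\vee$ and $\wedge$ for the coordinatewise maximum and minimum. Each term of $\Lambda$ involves only one coordinate, so

$$\Lambda(x,u\vee u')+\Lambda(x,u\wedge u')=\Lambda(x,u)+\Lambda(x,u'). \tag{6}$$

For $z\in(0,1)$, let $I_i(z)$ be the interval of points whose natural log-odds differ from that of $z$ by at most $2^{-i}$. Let $[z]_I$ be the point of the interval $I$ nearest to $z$. On vectors, these act coordinatewise.

Fix an integer *offset* $s$. *Level* $j\ge0$ cuts time into *blocks* of $2^j$ instants, beginning at the instants congruent to $s$ modulo $2^j$. At each instant $t$, the levels $j=0,1,\dots$ in turn form forecasts $u_j$ of $X_{t+1}$, as follows. The index $t$ is suppressed.

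1. Let $b_j$ be the coordinates of $g_{2^j}(X_{t-2^j+1}^t)$.

2. Level $j$ has $3j+1$ *corrections* $\kappa$, each acting on a proposed forecast $u$ through coordinate maps $\kappa_v$. One is the constant $b_j$. For each $0\le i<j$ there are three more:
$$u\wedge U_{i,j-1},\qquad u\vee V_{i,j-1},\qquad [u]_{I_i(C_{i,j-1})}.$$
Each correction carries a weight $w_\kappa$. At the start of a block this weight is reset to $\pi_\kappa$, which is $1/2$ for the constant and $2^{-(j-i)-3}$ for the others.

3. For $v=1,\dots,A-1$ in turn, let $u_j(v)$ be the solution $z$ of
$$z=\frac{\sum_\kappa w_\kappa^v\,\kappa_v(z)}{\sum_\kappa w_\kappa^v},\qquad\text{where}\quad w_\kappa^v=w_\kappa\prod_{v'<v}2^{-\ell(0,\kappa_{v'}(u_j(v')))}. \tag{7}$$

4. Put $U_{j,j}=V_{j,j}=u_j$ and $C_{j,j}=(\frac12,\dots,\frac12)$. For $i<j$, put
$$U_{i,j}=U_{i,j-1}\vee u_j,\qquad V_{i,j}=V_{i,j-1}\wedge u_j,\qquad C_{i,j}=[C_{i,j-1}]_{I_i(u_j)}.$$

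5. When $X_{t+1}$ arrives, multiply each $w_\kappa$ by $2^{-\Lambda(X_{t+1},\kappa(u_j))}$.

The constant correction has positive weight, and the others are 1-Lipschitz. The right side of (7) is therefore a contraction from $[0,1]$ into $(0,1)$, and the solution exists and is unique.

Because the blocks are nested, $u_j$ depends only on $s$ modulo $2^j$ and on the last $2^{j+1}$ letters. For $2^{j+1}\le N<2^{j+2}$, **let $Q_N$ have coordinates $\bar u_j$, the average of $u_j$ at $t=0$ over the $2^j$ offsets.**

The vectors $U_{i,J}$ and $V_{i,J}$ are the envelopes of $u_i,\dots,u_J$. The next lemma says that they predict almost as well as $b_i$.

**Lemma 1** *Fix an individual sequence $x$, an offset, levels $i\le J$, and a block of level $J$. Let $\langle\cdot\rangle$ denote the average over $t$ in this block, and write $\Lambda(u)$ for $\Lambda(x_{t+1},u)$. Then:*

1. $\langle\Lambda(u_i)\rangle\le\langle\Lambda(b_i)\rangle+2^{-i}$.

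2. *Both $\langle\Lambda(U_{i,J})\rangle$ and $\langle\Lambda(V_{i,J})\rangle$ are at most $\langle\Lambda(b_i)\rangle+6\cdot2^{-i}$.*

3. *If $A=2$, then $\big\langle\sum_{j=i+1}^J|C_{i,j}-C_{i,j-1}|\big\rangle\le9\cdot2^i$.*

**Discussion:**

1. Equation (7) is piecewise linear with $O(j)$ breakpoints. One offset costs $O(An\log^3(2n))$ arithmetic operations, and there are $n$ offsets. Each of $g_1,g_2,g_4,\dots,g_n$ is evaluated at most $n$ times in all.

2. Several ingredients are borrowed. Solving a fixed-point equation to compete with corrections of one's own forecast comes from work on swap regret [10] and second-guessing experts [11]. Averaging over starting times is the device of [8] and [3]. The recursion for $C_{i,j}$ is the play operator of [12].

3. For a martingale under squared loss, the fact that the running maximum predicts the terminal value at least as well as the initial value does is classical; see Dubins and Schwarz [13], and [14] for pathwise proofs of maximal inequalities. The new step is to enforce this property across training lengths, for an unknown source, by means of (6).

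## Appendix

**Proof of Lemma 1:** For each answer $y$, the function $z\mapsto2^{-\ell(y,z)}$ is concave (in fact affine). By (7) and Jensen's inequality,

$$\sum_\kappa w_\kappa^v\,2^{-\ell(y,\kappa_v(u_j(v)))}\le2^{-\ell(y,u_j(v))}\sum_\kappa w_\kappa^v. \tag{8}$$

Apply this to the successive questions about $x_{t+1}$. It shows that Step 5 multiplies the total weight by at most $2^{-\Lambda(u_j)}$. The initial total weight is less than $\frac12+\frac38<1$, and the final total exceeds each single weight. Hence, over each block of level $j$,

$$\sum_t\big[\Lambda(u_j)-\Lambda(\kappa(u_j))\big]\le\log(1/\pi_\kappa).$$

For $j\le J$, the given block is a union of blocks of level $j$. Therefore

$$\big\langle\Lambda(u_j)-\Lambda(\kappa(u_j))\big\rangle\le2^{-j}\log(1/\pi_\kappa). \tag{9}$$

The constant correction gives part 1.

For part 2, identity (6) gives

$$\Lambda(U_{i,j})-\Lambda(U_{i,j-1})=\Lambda(u_j)-\Lambda(u_j\wedge U_{i,j-1}).$$

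By (9), the right side has average at most $(j-i+3)2^{-j}$. Sum over $i<j\le J$, using

$$\sum_{j>i}(j-i+3)2^{-j}=5\cdot2^{-i}. \tag{10}$$

Since $U_{i,i}=u_i$, part 1 completes the bound for $U_{i,J}$. Interchanging $\vee$ and $\wedge$ gives the bound for $V_{i,J}$.

For part 3, put $a=2^{-i}$ and $\sigma(\theta)=1/(1+e^{-\theta})$. Put $\phi(\theta)=\ell(y,\sigma(\theta))\ln2$, where $y=\mathbf 1\{x_{t+1}=1\}$, so that $\phi'=\sigma-y$. Let $\theta,\tilde\theta,c,c'$ be the natural log-odds of $u_j$, $[u_j]_{I_i(C_{i,j-1})}$, $C_{i,j-1}$ and $C_{i,j}$. We claim that

$$[\phi(\theta)-\phi(\tilde\theta)]-[\phi(c')-\phi(c)]\ge(1-e^{-a})\,|C_{i,j}-C_{i,j-1}|. \tag{11}$$

There are three cases.

- If $|\theta-c|\le a$, both sides vanish.
- If $\theta>c+a$, then $\tilde\theta=c+a$ and $c'=\theta-a$. The left side is $\int_c^{c'}[\sigma(z+a)-\sigma(z)]\,dz$.
- If $\theta<c-a$, the left side is similarly $\int_{c'}^{c}[\sigma(z)-\sigma(z-a)]\,dz$.

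Since $|(\ln\sigma')'|\le1$, both integrands are at least $(1-e^{-a})\sigma'(z)$. This proves (11).

Now sum (11) over $j$ and average over $t$. By (9) and (10), the first brackets contribute at most $5\ln2$. The second brackets telescope and contribute at most $\ln2$, because $\phi(0)=\ln2$ and $\phi\ge0$. Part 3 follows from $1-e^{-a}\ge a/2$ and $12\ln2<9$. ∎

**Proof of Theorem 1:** Fix $J$, and let $s$ be uniform modulo $2^J$ and independent of the source. Let $G_t^s$ be a fixed function of $X_{t+1}$ and of the vectors computed at instant $t$ by the levels $j\le J$. The algorithm commutes with time shifts, so $EG_0^{-t}=EG_t^0$ by stationarity. Thus

$$EG_0^s=2^{-J}\sum_{t=0}^{2^J-1}EG_t^0. \tag{12}$$

Consequently, Lemma 1 holds with block averages replaced by expectations at $t=0$. These expectations are finite, since the variables take finitely many values.

Define

$$D_v(z)=E\big[\mathbf 1\{X_1\ge v\}\,\ell(\mathbf 1\{X_1=v\},z)\,\big|\,X_{-\infty}^0\big]-\mu_v,$$

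where $\mu_v$ is the infimum over $z$ of the first term. Put $D(u)=\sum_vD_v(u(v))$. Each $D_v$ is nonnegative and convex. By the chain rule, $D(u)=D(p\|q)$ when $q$ has coordinates $u$. If $u$ is a function of the past and of $s$, then $ED(u)=E\Lambda(X_1,u)-h$.

Let $n=2^i$ and $J\ge i$. Lemma 1 gives

$$ED(u_i)\le r_n+\frac1n,\qquad ED(U_{i,J})\le r_n+\frac6n,\qquad ED(V_{i,J})\le r_n+\frac6n.$$

By convexity, $D(\bar u_j)$ is at most the average of $D(u_j)$ over $s$. This proves (3).

For $i\le j\le J$ we have $V_{i,J}\le u_j\le U_{i,J}$. A nonnegative convex function on an interval is at most the sum of its values at the endpoints. Applying this to each $D_v$ gives

$$\max_{i\le j\le J}D(u_j)\le D(U_{i,J})+D(V_{i,J}).$$

Averaging over $s$ and then over the source,

$$E\max_{i\le j\le J}D(\bar u_j)\le2r_n+\frac{12}n.$$

Monotone convergence as $J\to\infty$ proves (4).

For part 3, let $N_k$ be the first $N$ with $\rho_N\le2^{-k}$, and put $Y_k=\sup_{M\ge N_k}D(p\|Q_M)$. By (4), $EY_k\le12\cdot2^{-k}$. Hence $\sum_kk^{-2}2^kY_k<\infty$ almost surely, and so $Y_k=o(k^22^{-k})$. When $2^{-k-1}<\rho_N\le2^{-k}$ we have $D(p\|Q_N)\le Y_k$, which gives the claim.

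For part 4, choose $i\ge0$ with $\epsilon/2<2^{-i}\le\epsilon$. Let $\bar C_j$ be the average of $C_{i,j}$ over the offsets, and put $Y=\sum_{j>i}|\bar C_j-\bar C_{j-1}|$. By Lemma 1 (part 3), $EY\le18/\epsilon$.

Since $\sigma'\le1/4$, we have $|\bar u_j-\bar C_j|\le\epsilon/4$ for $j>i$. A jump of size $\epsilon$ that starts above level $i$ therefore uses at least $\epsilon/2$ of $Y$. At most $i+1\le2^i<2/\epsilon$ jumps start at the other levels. Hence $EF_\epsilon\le2/\epsilon+36/\epsilon^2\le40/\epsilon^2$. ∎

**Proof of Corollary 1:** We use two standard facts. First, for a positive law $R$ on $\mathbf A^n$, let

$$g_n=\frac1n\sum_{k=0}^{n-1}R(\cdot\mid X_{-k+1}^0),$$

where the $k$-th term is the law of letter $k+1$ given that the first $k$ letters equal $X_{-k+1}^0$. Convexity and stationarity give

$$r_n\le\frac1nE[-\log R(X_1^n)]-h. \tag{13}$$

Second, on any string of length $k$, the add-one rule loses at most $\log\binom{k+A-1}{A-1}$ bits to every memoryless law. Indeed, it gives equal mass to all types and is uniform within each type.

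Let $R_K$ be uniform on the first $K$ letters, and thereafter use the add-one rule separately in each context of length $K$. Following Ryabko [15], take $R=\sum_{K\ge0}2^{-K-1}R_K$. The terms with $K\ge n$ coincide, so $g_n$ takes polynomially many operations.

We have $\log\binom{k+A-1}{A-1}\le(A-1)\log\big(e(1+\frac k{A-1})\big)$. By concavity, the sum of these losses over the $A^K$ contexts is at most $S\log(e(1+n/S))$. The first $K$ letters and the mixture weight cost at most $K\log A+K+1\le2S$. Comparing with the true conditional probabilities of order $K$ in (13),

$$r_n\le H_K-h+\frac Sn\log\big(4e(1+n/S)\big).$$

Now (4) gives (5). Letting $N\to\infty$ and then $K\to\infty$ shows that the decreasing sequence $\sup_{M\ge N}D(p\|Q_M)$ tends to zero in the mean, and hence almost surely. Pinsker's inequality gives $Q_N\to p$. ∎

**Proof of Theorem 2:** For part 1, run the algorithm with $\ell(y,z)=(y-z)^2/2$. The function $2^{-\ell(y,\cdot)}$ is concave on $[0,1]$, so (8) and the first two parts of Lemma 1 remain valid. The proof of (4) applies with

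$$D_v(z)=\tfrac12P_v\,(z-p(v)/P_v)^2,\qquad P_v=p(v)+\dots+p(A),$$

where $D_v=0$ if $P_v=0$, and with $h$ replaced by $E\sum_v\mu_v$.

If $g_n\to p$ in probability, then $ED(b_i)\to0$ by bounded convergence. Hence $D(\bar u_j)\to0$ almost surely. Thus $\bar u_j(v)\to p(v)/P_v$ whenever $P_v>0$, and this implies $Q_N\to p$.

For part 2, omit the corrections involving $C_{i,j}$ and allow forecasts in $[0,1]$. Measure loss by $|y-z|$. At level $j$, multiply the weights by $2^{-\eta|y-\kappa(u_j)|}$, where $\eta=2^{-j/2}$.

This loss is affine in $z$ and lies in $[0,1]$. By (7) and Hoeffding's lemma, each step multiplies the total weight by at most $2^{-\eta|y-u_j|+\eta^2}$. So (9) holds with right side $2^{-j/2}(1+\log(1/\pi_\kappa))$. In Lemma 1 (part 2), the term $6\cdot2^{-i}$ becomes

$$2^{-i/2}\Big(2+\sum_{k\ge1}(k+4)2^{-k/2}\Big)\le20\cdot2^{-i/2}.$$

The proof of (4), with $D(u)=e(u)$, finishes the argument. ∎

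**Proof of Theorem 3:** Let a simple random walk with steps $\xi_1,\xi_2,\dots$ start at 0. Stop it at the first time $\tau$ at which its maximum minus its minimum equals $L$, and call the stopped walk $Z_k$.

Increasing the range from $l-1$ to $l$ takes expected time $l$, so $E\tau=L(L+1)/2$. At time $\tau$ the walk is at one end of its range. Therefore

$$EZ_J^2\le\frac{L(L+1)}2,\qquad E\max_{0\le k<J}(Z_J-Z_k)^2\ge L^2P(\tau\le J).$$

Fix $L$ and $J$ so that the second expectation is strictly larger than $c$ times the first. Below, implied constants depend only on $L$ and $J$.

Let $\epsilon>0$ be small and put $d_0=0$. For $0\le k<J$, use Markov-efficiency to choose $M_k\ge\max(N,d_k)$ such that

$$E[-\log Q_{M_k}(X_1)]\le H_{d_k}+\epsilon^4\quad\text{for every stationary source}.$$

Put $d_{k+1}=M_k+1$. Rename the letters $\pm1$, and take the stationary Markov source with

$$P(X_1=x\mid X_{-\infty}^0)=\tfrac12\big(1+\epsilon xZ_J(\xi)\big),\qquad\xi_k=X_{1-d_k}.$$

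In the probability of $X_{-2d_J}^0$, each letter $\xi_k$ enters at most $J+1$ transition factors, and each factor is $\frac12+O(\epsilon)$. So, given the other letters of this string, any subfamily of $\xi_1,\dots,\xi_J$ is uniform up to a factor $1+O(\epsilon)$.

Let $p_M$ be the law of $X_1$ given the last $M$ letters. Since $Z$ is a martingale under uniform steps,

$$p_M(1)=\tfrac12(1+\epsilon Z_k)+O(\epsilon^2)\qquad(d_k\le M\le M_k).$$

Hence $H_{d_k}-H_{M_k}=ED(p_{M_k}\|p_{d_k})=O(\epsilon^4)$. The choice of $M_k$ then gives $ED(p_{M_k}\|Q_{M_k})=O(\epsilon^4)$. By Pinsker's inequality,

$$p(1)-Q_{M_k}(1)=\tfrac\epsilon2(Z_J-Z_k)+O(\epsilon^2)\quad\text{in }L^2.$$

Write $E_0$ for expectation under uniform steps. Pinsker's inequality again, and a Taylor expansion, give

$$E\max_{k<J}D(p\|Q_{M_k})\ge\frac{\epsilon^2}{2\ln2}\Big(E_0\max_{k<J}(Z_J-Z_k)^2-O(\epsilon)\Big),$$

$$1-h=\frac{\epsilon^2}{2\ln2}\big(E_0Z_J^2+O(\epsilon)\big).$$

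A sufficiently small $\epsilon$, depending only on $c$, proves the theorem. ∎

**Proof of Theorem 4 (part 1):** By (13) and Theorem 1, it suffices to construct a suitable law $R$ on binary strings of large length $n$. We combine context counts with copying in the manner of [16]. Put $L=\lfloor\log n-2\log\log n\rfloor$.

Fix $m\le n$. For $m\le t<n$, let $W(t)$ be the longest recurring suffix of $x_{t-m+1}^t$. A *list* consists of disjoint intervals $[t-L+1,t+1]\subset[1,n]$ with $m\le t<n$, each carrying a lag in $\{1,\dots,m\}$. There are at most $(eLm)^{n/L}$ lists. A list defines a law as follows.

- The first $m$ letters, and the last letter of each interval, are uniform.
- The remaining letters of each interval are copied at its lag.
- Every other letter $x_{t+1}$ follows the add-one rule in context $W(t)$, with counts taken over letters of this third kind.

Let $R$ choose $m\in\{1,\dots,n\}$ uniformly, and then a list uniformly. The component $m=n$ is the uniform law, so $R$ is positive.

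Call $t$ *long* if $|W(t)|\ge L$. Select the largest long $t$, then the largest long time at most $t-L-1$, and so on. These times give a list with correct lags, and its intervals contain $t+1$ for every long $t$. For this list, the add-one rule meets fewer than $2^L$ contexts.

Compare that rule with the true probabilities $P(x_{t+1}\mid W(t))$. Their losses are nonnegative, so we may sum them over all $m\le t<n$. This gives

$$\frac1nE[-\log R(X_1^n)]\le B_m+\frac{\log(2eLm)}L+\frac{m+2^L\log(n+1)+\log n}n.$$

For $m\le n/\log n$, the right side is $B_m+\log m/\log N+O(\log\log N/\log N)$. For $n/\log n<m\le N$, we have $\log m/\log N\ge1-O(\log\log N/\log N)$, and the uniform component suffices. ∎

**Proof of Theorem 4 (part 2):** By (1), we must make the expected logarithmic loss exceed $B_m$ by $\gamma-o(1)$. For large $N$, put

$$\lambda=\big\lceil\log N+\sqrt{\log N}\,\big\rceil,\qquad\beta=\big\lfloor\log m-\sqrt{\log N}\,\big\rfloor,\qquad b=\lfloor m/(4\lambda)\rfloor.$$

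A *page* consists of $b$ frames of $\lambda$ bits. Each frame is the page's label, of $\lambda-\beta$ bits, followed by $\beta$ *fresh* bits. All labels and fresh bits are independent and uniform. Join pages into a cyclic word $z$ of length $T$, where $2N\le T\le3N$. Let $P_z$ repeat $z$ periodically with a uniform phase.

Put $K=\lambda\lceil3\log T/\beta\rceil=O(\log N)$. Call $z$ *regular* if its $T$ windows of length $K$ are distinct. Any two windows lie in an arc of length at most $T$. Expose the labels, and then the fresh bits along this arc. The later window has at least $3\log T$ fresh bits, so the two agree with probability at most $T^{-3}$. Thus $z$ is regular with probability at least $1-1/T$.

*The loss of $Q_N$.* Flipping a fresh bit does not change the $N$ letters before it. The two resulting losses sum to at least 2, and both words are regular with probability at least $1-2/T$. Averaging over $z$ and the phase,

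$$E\big[-\log Q_N(X_1);\ z\text{ regular}\big]\ge(1-2/T)\,\beta/\lambda=\gamma-o(1). \tag{14}$$

*The value of $B_m$.* Call a position $t$ *good* if the following two conditions hold.

(i) The word $z_{t-\lambda+1}^t$ lies in one page and occurs earlier in that page.

(ii) Every occurrence of this word in $z$ overlaps that page.

Suppose $t$ is in frame $k\ge2$. The $k-2$ earlier windows of the same phase in the page match the word independently, each with probability $2^{-\beta}$. Averaged over $t$, condition (i) therefore fails with probability at most $(1+2^\beta)/b=o(1)$. For $k\ge2$ the word is uniform and independent of the other pages, so (ii) fails with probability at most $T2^{-\lambda}=o(1)$.

Let $z$ be regular and $t$ good, and let $w=W(t)$, defined as in part 1. Then $\lambda\le|w|<K$, and all occurrences of $w$ end in one arc of length at most $m/4+\lambda$. We claim that no other position has $w$ as its longest recurring suffix.

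Otherwise, two positions $t_1<t_2$ of the arc have this property. An earlier occurrence of $w$ ends at some $t_0$ with $t_1-m<t_0<t_1$. Since $T\ge2m$, it lies in the same copy of the arc. For large $N$ we have $m/4+\lambda+K<m$. So each of the three occurrences, with its preceding letter, lies in the search windows of the later ones. Maximality of $W(t_1)$ and $W(t_2)$ forces the three preceding letters to be distinct. This is impossible in a binary alphabet.

Thus $W_m$ determines the phase at good positions, and $B_m(P_z)$ is at most the fraction of positions that are not good. Together with (14), this gives a regular $z$ for which the loss exceeds $B_m$ by $\gamma-o(1)$.

Finally, mix the $(K+1)$-block law of $P_z$ with the uniform law, giving the latter weight $\eta$. The stationary chain of order $K$ with this block law has positive transitions. Since $z$ is regular, $P_z$ is itself Markov of order $K$, and the finite-dimensional laws of the chain tend to those of $P_z$ as $\eta\to0$. The loss and $B_m$ are continuous in these laws, so a small $\eta$ completes the proof. ∎

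## Concluding Remarks

The proof of Theorem 2 (part 1) needs only the predicted quantity to be finite-valued. The past observations may be arbitrary. For a real-valued stationary process and a Borel set $F$, any estimates of $P(X_1\in F\mid X_{-\infty}^0)$ that converge in probability, such as those of [8], can therefore be converted into estimates that converge almost surely.

Our results concern the converted predictors. They do not decide whether the unmodified estimates of [8], or Ziv's majority rule, converge almost surely.
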